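# Interior-Penalty Methods for Complementarity Constraints: Strong Stationarity under Quasinormality and Guignard's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leyffer, López-Calva and Nocedal proved that limit points of their interior-penalty method are C-stationary under MPCC-LICQ, and strongly stationary under a further condition on the growth of the penalty parameter. We give a modified method with stronger guarantees, for twice continuously differentiable problems whose objective is bounded below. It requires only approximate second-order points of smooth unconstrained functions. Suppose that the iterates are bounded and that all limit points are feasible and satisfy a quasinormality condition, which holds under MPCC-MFCQ and for all affine constraints. Then every limit point is M-stationary, and every limit point satisfying the Guignard constraint qualification is strongly stationary. A variant that stores a list of points needs feasibility and the constraint qualifications only at the limit point in question. These results assume no linear independence, constant rank or strict complementarity. An example shows that the original method lacks these guarantees even when it computes strict local minimizers.

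**Keywords:** MPCC, interior-point methods, penalty methods, strong stationarity, Guignard constraint qualification, quasinormality.

**AMS-MSC2020:** 90C30, 90C33, 90C51, 65K10.

## 1 Introduction

Our subject is the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{subject to}\quad & c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0,\\
& 0\le x_1\perp x_2\ge 0,
\end{aligned}\tag{1.1}
$$

where $x=(x_0,x_1,x_2)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$. Writing the orthogonality as $x_1^Tx_2\le0$ gives a nonlinear program whose KKT points are the *strongly stationary* points of (1.1). The weakest constraint qualification that makes local minimizers strongly stationary for every objective is Guignard's [8, 10]. Most algorithms guarantee only C- or M-stationarity, both of which permit feasible descent directions.

Leyffer, López-Calva and Nocedal [17] move the term $\pi x_1^Tx_2$ into the objective and apply an interior method, an approach that remains in use [21]. Their main result [17, Theorem 3.4] assumes that all subproblem stopping tests can be met. It states that a limit point satisfying the linear independence condition MPCC-LICQ is C-stationary. The point is strongly stationary if, in addition,

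$$
\pi^kx_{1i}^k\to0\quad\text{and}\quad\pi^kx_{2i}^k\to0\qquad\text{whenever }x_{1i}^*=x_{2i}^*=0. \tag{1.2}
$$

Their algorithm does not enforce (1.2). Other work on this gap falls into two groups.

The first group keeps the subproblems smooth. Under MPCC-LICQ, second-order points of penalty problems accumulate at M-stationary points. Strong stationarity follows if the penalty is bounded or strict complementarity holds; see Hu and Ralph [12] and Anitescu, Tseng and Wright [4], and see [3] for augmented Lagrangians. In [4], exact complementarity is also reached finitely under MPCC-LICQ. Andreani et al. [2] weaken the constraint qualification needed for C-stationarity. Wang, Themelis and Patrinos [23] obtain C- and M-stationary limits by smoothing an augmented Lagrangian.

The second group treats the disjunction explicitly. It includes several methods with M-stationary limits [5, 13, 16], in [13] under a very weak constraint qualification. Birgin and Martínez [7] obtain strong stationarity at every feasible limit point satisfying MPCC-LICQ, and show that for their method this cannot be weakened to the Mangasarian–Fromovitz condition MPCC-MFCQ. Nurkanović and Leyffer [19] obtain B-stationarity when MPCC-MFCQ holds at all feasible points, but their subproblems include linear programs with complementarity constraints.

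We show that smooth subproblems suffice for strong stationarity under quasinormality and Guignard's condition. Compared with [17], MPCC-LICQ is weakened, C-stationarity becomes M-stationarity, and (1.2) is replaced by a condition that MPCC-LICQ already implies. Our constraint qualifications are weaker than that of [7]. Unlike [19], we need neither MPCC-MFCQ nor combinatorial subproblems, although [19] can give more when Guignard's condition fails. The price is a change in the algorithm and the use of second derivatives.

Section 2 describes the method and gives two examples that explain the changes. Section 3 contains the main results, Theorems 3.7, 3.9 and 3.10, and a consequence of the same curvature argument for the original method. Section 4 concludes.

## 2 A Proximal Interior-Penalty Method for MPCCs

We introduce slacks $s$ and write

$$
w=(x,s),\qquad h(w)=\begin{pmatrix}c_{\mathcal E}(x)\\ c_{\mathcal I}(x)-s\end{pmatrix},\qquad q(w)=x_1^Tx_2,\qquad f(w)=f(x).
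$$

Let $P$ index the components of $x_1,x_2,s$, and let $e_P$ be its indicator vector. Define $W=\{w:w_P\ge0\}$ and $W^\circ=\{w:w_P>0\}$. A point is *feasible* if $w\in W$, $h(w)=0$ and $q(w)=0$. For any vector $u$ of the same size as $w$, the entries in the positions of $x_{1i},x_{2i}$ are denoted by $u_{1i},u_{2i}$. The Jacobian of $h$ is $\nabla h$, and norms are Euclidean unless indicated otherwise.

**Assumption 2.1** *The functions $f$ and $c$ are twice continuously differentiable, and $f$ is bounded below on $W$.*

The lower bound can always be arranged by replacing $f$ with $e^f$, which changes none of the stationary points considered here.

Algorithm I of [17] approximately solves the barrier problems

$$
\text{minimize}\quad f(w)+\pi q(w)-\mu\sum_{j\in P}\log w_j\qquad\text{subject to}\quad h(w)=0 \tag{2.1}
$$

as $\mu\to0$. It accepts a point if $\|\min\{x_1,x_2\}\|_\infty\le\epsilon_{comp}$, where $\epsilon_{comp}\to0$. Its implementation *Classic* multiplies $\pi$ by 10 and solves (2.1) again whenever this test fails.

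We replace (2.1) by a penalty-barrier function, as in [9], with a proximal term centered at $y\in W$:

$$
\Phi(w)=f(w)+\pi q(w)+\frac{\|h(w)\|^2}{2\mu}+\frac{\tau}{2}\|w-y\|^2-\mu\sum_{j\in P}\log w_j. \tag{2.2}
$$

The parameters are determined by an integer *level* $\ell\ge1$:

$$
\mu_\ell=10^{-\ell},\qquad \tau_\ell=\mu_\ell^{-1/2},\qquad \eta_\ell=\mu_\ell^{11/20}.
$$

At each level we use two penalty parameters, the *soft* value $\pi=\mu_\ell^{-3/5}$ and the *stiff* value $\pi=\mu_\ell^{-2}$. A soft or stiff *trial point* of level $\ell$ with center $y$ is any $w\in W^\circ$ such that

$$
\|\nabla\Phi(w)\|\le\mu,\qquad \nabla^2\Phi(w)\succeq-I,\qquad \Phi(w)\le\Phi(y+\mu^3e_P). \tag{2.3}
$$

Trial points always exist, because the sublevel sets of $\Phi$ are compact subsets of $W^\circ$. The first two conditions hold in a neighborhood of every second-order critical point of $\Phi$. Hence any descent method that starts at $y+\mu^3e_P$ and has a second-order critical limit point, such as the trust-region method of [18], finds a trial point in finitely many steps.

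We measure infeasibility by

$$
v_\ell(w)=\mu_\ell^{-3/5}q(w)+\frac{\|h(w)\|^2}{2\mu_\ell},\qquad a_\ell(w)=\frac{v_{\ell+1}(w)}{\eta_\ell}.
$$

On $W$ we have $0\le v_\ell\le v_{\ell+1}\le10v_\ell$. If the center $y$ has level $m$, a trial point $w$ of level $\ell$ is *acceptable* when

$$
a_\ell(w)\le1\qquad\text{and}\qquad f(w)+3\eta_\ell\le f(y)+2\eta_m. \tag{2.4}
$$

Figure 1 states the method. The integer $b^k$ is the lowest level still in use.

> **Algorithm II: Proximal Interior-Penalty Method**
>
> **Initialization:** Choose $w^0\in W$. Set $b^0=m^0=1$.
>
> **for** $k=0,1,2,\dots$
>
> 1. For $\ell=b^k,\dots,m^k+1$, in this order, compute a soft and a stiff trial point of level $\ell$ with center $w^k$. Stop at the first point $w$ that satisfies (2.4) with $y=w^k$ and $m=m^k$. Call its level $\ell^k$.
> 2. (*Successful iteration.*) If such a point is found, set $b^{k+1}=b^k$ and $(w^{k+1},m^{k+1})=(w,\ell^k)$. Optionally, replace this pair by any $(w',m')$ with $w'\in W$, $m'\ge\ell^k$, $a_{m'}(w')\le1$ and $f(w')+2\eta_{m'}\le f(w)+2\eta_{\ell^k}$.
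> 3. (*Forced iteration.*) Otherwise, let $w^{k+1}$ be the soft trial point of level $m^k+1$. Set $m^{k+1}=m^k+1$ and $b^{k+1}=b^k+1$.

Figure 1: A proximal interior-penalty method for MPCCs.

Since $b^k\le m^k$ for all $k$, every iteration is well defined. The option in Step 2 allows iterates of Algorithm I to be inserted whenever they pass its tests. Returning to low levels in Step 1 is modeled on the resetting of the trust-region radius in [15]. The next two examples show what the changes are meant to prevent.

**Example 1.** Consider

$$
\text{minimize}\quad x_0-x_1-x_2\qquad\text{subject to}\quad x_0\ge x_1^2,\quad x_0\ge x_2^2,\quad 0\le x_1\perp x_2\ge0.
$$

MPCC-MFCQ holds at the origin. So does Guignard's condition, because the linearized cone is the nonnegative orthant and each of its edges is tangent to a feasible curve. The gradients of the two nonlinear constraints do not have constant rank there. The multipliers of $x_1$ and $x_2$ both equal $-1$, so the origin is not M-stationary.

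After the slacks are eliminated, (2.1) has the critical point $x_1=x_2=t$, $x_0=t^2+2\mu$, where $t>0$ solves $(1+\pi)t^2-t-\mu=0$. The Hessian form at this point is

$$
2\pi u_1u_2+\sum_{j=1}^2\Big[\Big(1+\frac{\mu}{t^2}\Big)u_j^2+\frac{(u_0-2tu_j)^2}{4\mu}\Big].
$$

It is positive definite on the plane $u_1=u_2$. By symmetry this plane is conjugate to $(0,1,-1)$, where the form equals $2(1+\mu/t^2+t^2/\mu-\pi)$. If $\mu\le(1+\pi)^{-3}$, then $1<(1+\pi)t<2$ and this value is positive. The point is therefore a strict local minimizer.

Run Classic from $\pi=1$ with $\mu^k=(1+10^k)^{-3}$ and $\epsilon_{comp}^k=2(\mu^k)^{1/3}$, for $k\ge1$, and let the inner solver return these minimizers. Iteration $k$ rejects $\pi=10^{k-1}$ and accepts $\pi=10^k$. The iterates converge to the origin. For the soft value of $\pi$ and small $\mu$, in contrast, the curvature along $(0,1,-1)$ is negative. □

**Example 2.** Consider minimizing $(x_1-1)^2$ subject to $0\le x_1\perp x_2\ge0$. The penalty function is $1+x_1(x_1-2+\pi x_2)$, and $(0,3/\pi)$ is a local minimizer of it over the orthant. As $\pi\to\infty$, these points approach the origin, which satisfies MPCC-LICQ but is not strongly stationary. For any fixed $\pi$, however, increasing $x_1$ gives descent near the origin. This is why Step 1 retries low levels. □

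## 3 Global Convergence Analysis

Assumption 2.1 is in force throughout this section. Given a feasible point $w^*$, we write

$$
g=\nabla f(w^*),\qquad A=\nabla h(w^*),\qquad Z=\{j\in P:w_j^*=0\}.
$$

Pair $i$ is a *corner pair* if $x_{1i}^*=x_{2i}^*=0$, and a *branch pair* otherwise. A vector $\sigma$ is *admissible* if it vanishes outside $Z$, its slack components are nonnegative, and $\sigma_{1i}\sigma_{2i}\ge0$ for all $i$. The standard stationarity concepts [4, 22] take the following form.

**Definition 3.1** *A feasible point $w^*$ is* C-stationary *if $g=A^T\lambda+\sigma$ for some $\lambda$ and some admissible $\sigma$. It is* M-stationary *if these can be chosen so that no pair has both $\sigma_{1i}<0$ and $\sigma_{2i}<0$. It is* strongly stationary *if they can be chosen so that $\sigma_{1i},\sigma_{2i}\ge0$ for all corner pairs.*

We use a version of quasinormality [6, 14] with the sign pattern of C-stationarity.

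**Definition 3.2** *A feasible point $w^*$ is* C-quasinormal *if there do not exist $\lambda\ne0$, an admissible $\sigma$, and a sequence $z\to w^*$ in $W$ such that*

$$
A^T\lambda+\sigma=0,\qquad \lambda_ih_i(z)<0\ \text{ whenever }\lambda_i\ne0,\qquad \sigma_jz_j\le0\ \text{ for all }j.
$$

MPCC-LICQ says that $A^T\lambda+\sigma=0$ has no nonzero solution with $\sigma$ supported on $Z$. MPCC-MFCQ says the same for solutions whose slack components are nonnegative. Each therefore implies C-quasinormality. If $c$ is affine, every feasible point is C-quasinormal, because the first and third conditions give $\lambda^Th(z)=-\sigma^Tz\ge0$.

Next we define the cones

$$
K=\{u:Au=0,\ u_Z\ge0\},\qquad K_0=\{u\in K:\nabla q(w^*)^Tu=0\},\qquad T=\{u\in K_0:q(u)=0\}.
$$

For $u\in K$ we have $\nabla q(w^*)^Tu\ge0$, with equality exactly when $u$ vanishes at the zero member of every branch pair. Hence

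$$
u_{1i}u'_{2i}\ge0\qquad\text{for all }u,u'\in K_0\text{ and all }i, \tag{3.1}
$$

with equality for branch pairs. The set $T$ is a finite union of polyhedral cones, so $\operatorname{conv}T$ is a finitely generated cone.

**Definition 3.3** *A feasible point $w^*$ satisfies* condition (G) *if*

$$
K_0=\operatorname{conv}T+\{u\in K_0:g^Tu\ge0\}.
$$

Guignard's constraint qualification states that $K_0$ is the closed convex hull of the tangent cone to the feasible set. That tangent cone lies in $T$. Guignard's condition thus gives $K_0=\operatorname{conv}T$, a property of the kind studied in [20], and so implies (G). MPCC-LICQ implies Guignard's condition [8]. Condition (G) is also necessary for strong stationarity, since $g^Tu\ge0$ on $K_0$ at a strongly stationary point.

### 3.1 Global Convergence of the Proximal Interior-Penalty Algorithm

We omit the level from $\mu,\tau,\eta$ when it is clear, and $C$ denotes constants independent of the level. To a trial point $w$ we attach the multipliers

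$$
\lambda=-\frac{h(w)}{\mu},\qquad \sigma_j=\frac{\mu}{w_j}-\pi\frac{\partial q}{\partial w_j}(w)\quad(j\in P),\qquad \sigma_j=0\quad(j\notin P).
$$

Direct calculation gives

$$
\nabla\Phi(w)=\nabla f(w)+\tau(w-y)-\nabla h(w)^T\lambda-\sigma, \tag{3.2}
$$

$$
u^T\nabla^2\Phi(w)u=u^T\Big(\nabla^2f-\sum_i\lambda_i\nabla^2h_i+\tau I\Big)u+\frac{\|\nabla h(w)u\|^2}{\mu}+2\pi q(u)+\mu\sum_{j\in P}\frac{u_j^2}{w_j^2}, \tag{3.3}
$$

$$
\sigma_{1i}x_{1i}=\sigma_{2i}x_{2i}=\mu-\pi x_{1i}x_{2i},\qquad \sigma_jw_j\le\mu\quad(j\in P). \tag{3.4}
$$

We borrow an observation from [17]. Suppose that trial points converge to a feasible $w^*$, that $\mu\to0$, and that $\sigma/\kappa\to\hat\sigma$ for some scalars $\kappa\ge1$. Then $\hat\sigma$ is admissible. Indeed, the slack components of $\sigma$ equal $\mu/w_j$, and (3.4) gives $\sigma_{1i}\sigma_{2i}\ge0$. If $x_{1i}^*>0$, it also gives $\sigma_{1i}/\kappa=(\sigma_{2i}/\kappa)\,x_{2i}/x_{1i}\to0$, and symmetrically if $x_{2i}^*>0$.

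**Lemma 3.4** *Let the center $y$ range over a bounded subset of $W$, and put $D=\pi q(y)+\|h(y)\|^2/(2\mu)$. Every trial point satisfies*

$$
f(w)+\pi q(w)+\frac{\tau}{4}\|w-y\|^2\le f(y)+D+C\mu|\log\mu|. \tag{3.5}
$$

*If $w$ also ranges over a bounded set, then*

$$
\tau^2\|w-y\|^2\le C(1+\tau D). \tag{3.6}
$$

**Proof.** The functions $f$, $q$ and $\|h\|^2$ are Lipschitz on bounded sets, $\pi\mu^3\le\mu$, and $y_j+\mu^3\ge\mu^3$ for $j\in P$. Thus $\Phi(y+\mu^3e_P)\le f(y)+D+C\mu|\log\mu|$. Moreover,

$$
\mu\sum_{j\in P}\log w_j\le C\mu(1+\|w-y\|)\le C'\mu+\frac{\tau}{4}\|w-y\|^2.
$$

The last condition in (2.3) now gives (3.5). For (3.6), insert $f(y)-f(w)\le L\|w-y\|\le\frac{\tau}{8}\|w-y\|^2+2L^2/\tau$, where $L$ is a Lipschitz constant. □

**Lemma 3.5** *Consider a sequence of trial points with levels $\ell\to\infty$ that converges to a feasible point $w^*$. Put $\beta=1+\tau\|w-y\|$. If either (a) $\|w-w^*\|^2=O(\mu)$ or (b) $w^*$ is C-quasinormal, then*

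$$
\|\lambda\|+\|\sigma\|=O(\beta),\qquad \pi q(w)=O(\mu+\beta^2/\pi),\qquad v_\ell(w)=O(\beta^2\mu^{3/5}).
$$

**Proof.** By (2.3) and (3.2), $\|\sigma\|\le C(\beta+\|\lambda\|)$. Suppose that $\|\lambda\|/\beta\to\infty$ along a subsequence. We may assume that $(\lambda,\sigma)/\|\lambda\|\to(\hat\lambda,\hat\sigma)$. Then $\|\hat\lambda\|=1$, $\hat\sigma$ is admissible, and $A^T\hat\lambda+\hat\sigma=0$.

If $\hat\sigma_j>0$, then $\sigma_j\to\infty$, and $w_j=o(\mu)$ by (3.4). Let $z\in W$ be obtained from $w$ by setting these components to zero. Since $h(w)=-\mu\lambda$, we have

$$
z\to w^*,\qquad \frac{h(z)}{\mu\|\lambda\|}\to-\hat\lambda,\qquad \hat\sigma_jz_j\le0\ \text{ for all }j.
$$

This contradicts (b). Under (a), Taylor's theorem and $\hat\sigma^Tw^*=0$ give

$$
\hat\lambda^Th(z)=\hat\lambda^TA(z-w^*)+O(\mu)=-\hat\sigma^Tz+O(\mu)\ge-C\mu.
$$

This is again a contradiction, because $\hat\lambda^Th(z)/\mu\to-\infty$. The first estimate is proved.

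Applying (3.4) to the smaller member of a pair gives

$$
\pi x_{1i}x_{2i}\le\mu+C\beta\sqrt{x_{1i}x_{2i}}\le\mu+\frac{\pi}{2}x_{1i}x_{2i}+\frac{C^2\beta^2}{2\pi}.
$$

This proves the second estimate. The third follows from $\pi\ge\mu^{-3/5}$ and $\|h(w)\|^2/\mu=\mu\|\lambda\|^2$. □

Case (b) adapts a known argument for bounded multiplier estimates [1]. Case (a) needs no constraint qualification, and it is the case used in the following key lemma.

**Lemma 3.6** *Let $w^*$ be feasible. Consider either*

1. *stiff trial points, where $w^*$ is not M-stationary; or*
2. *soft trial points, where $w^*$ satisfies (G) but is not strongly stationary.*

*For all sufficiently large $\ell$, every such trial point of level $\ell$ whose center satisfies $\|y-w^*\|\le\mu_\ell^3$ has*

$$
a_\ell(w)\le1\qquad\text{and}\qquad f(w)+3\eta_\ell\le f(y). \tag{3.7}
$$

**Proof.** Suppose that (3.7) fails along a sequence with $\ell\to\infty$, and put $d=w-w^*$. We pass to subsequences without changing notation.

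**Existence of Multipliers.** For both penalty values, $D=O(\mu)$. Since $f$ is bounded below, (3.5) shows that $w\to w^*$. Then (3.6) shows that $\beta$ is bounded and $\|d\|^2=O(\mu)$. By Lemma 3.5(a), $(\lambda,\sigma)$ is bounded and $a_\ell(w)=O(\mu^{1/20})$. In particular $h(w)=O(\mu)$, so

$$
\|d\|^2=O(\mu),\qquad Ad=O(\mu). \tag{3.8}
$$

It must be the second inequality of (3.7) that fails. By (3.5), $\tau\|w-y\|^2=O(\eta)$, and therefore

$$
\tau\|w-y\|=O(\mu^{1/40}),\qquad \tau\|d\|\to0. \tag{3.9}
$$

We may assume that $(\lambda,\sigma)\to(\lambda^*,\sigma^*)$. Then $\sigma^*$ is admissible, and (3.2) gives $g=A^T\lambda^*+\sigma^*$.

**M-Stationarity.** In Case 1, some pair has $\sigma_{1i}^*<0$ and $\sigma_{2i}^*<0$. By (3.4), $x_{1i}/x_{2i}$ has a finite positive limit. Lemma 3.5 gives $x_{1i}x_{2i}=O(\mu^3)$, so both variables are $O(\mu^{3/2})$.

Let $u_{1i}=x_{1i}$ and $u_{2i}=-x_{2i}$, with all other entries zero. The last two terms of (3.3) sum to $2\sigma_{1i}x_{1i}$. The remaining terms, and $\|u\|^2$, are $O(x_{1i}^2/\mu)=o(x_{1i})$. This contradicts $\nabla^2\Phi\succeq-I$ and settles Case 1.

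**Decomposition of the Step.** We turn to Case 2, where $\pi=\mu^{-3/5}$. By (G), the cone $K$ has a finite set $R$ of generators, each of one of the following types:

- (a) $\nabla q(w^*)^Tr>0$;
- (b) $r\in T$;
- (c) $r\in K_0$, $q(r)>0$ and $g^Tr\ge0$.

To obtain $R$, take any finite generating set and replace its members in $K_0$ by generators of the two summands in (G).

Since $d_Z>0$, Hoffman's error bound [11] gives $\operatorname{dist}(d,K)\le C\|Ad\|$. By (3.8),

$$
d=\sum_{r\in R}\alpha_rr+O(\mu),\qquad \alpha_r\ge0. \tag{3.10}
$$

All generators are nonnegative on $Z$, so $w_j\ge\alpha_rr_j-C\mu$ for $j\in Z$. The components $w_j$ with $j\in P\setminus Z$ are bounded away from zero. Hence there is $C_1>0$ such that $\alpha_r\ge C_1\mu$ implies

$$
w_j\ge\tfrac12\alpha_rr_j\quad(j\in Z),\qquad \frac{|r_j|}{w_j}\le C\Big(1+\frac1{\alpha_r}\Big)\quad(j\in P). \tag{3.11}
$$

Call such a generator *heavy*. Because $Ar=0$, we have $\nabla h(w)r=O(\|d\|)$. Also $\nabla f(w)=g+O(\|d\|)$. For a heavy generator, the estimate $r^T\nabla\Phi(w)=O(\mu)$ therefore yields

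$$
g^Tr+\pi\nabla q(w)^Tr\le C\Big(\tau\|d\|+\mu+\frac{\mu}{\alpha_r}\Big). \tag{3.12}
$$

For type (a), the left side tends to infinity while the right side is bounded. These generators are thus eventually not heavy. By (3.10), the zero member of every branch pair has the value $O(\mu)$ at $w$.

For a heavy generator of type (c), the branch pairs consequently contribute $O(\mu)$ to $\nabla q(w)^Tr$. By (3.11), the corner pairs contribute at least $\alpha_rq(r)$. Since $g^Tr\ge0$, inequality (3.12) gives

$$
\pi\alpha_r\le C\big(\tau\|d\|+\pi\mu+\mu/\alpha_r\big).
$$

If $\alpha_r\ge\mu^{4/5}$, then $\mu/(\pi\alpha_r)\le\mu^{4/5}$. We conclude that

$$
\alpha_r=O(\delta)\quad\text{for all }r\in R\setminus T,\qquad\text{where }\ \delta=\frac{\tau\|d\|}{\pi}+\mu^{4/5}. \tag{3.13}
$$

By (3.9), $\pi\delta\to0$.

**Approximate Complementarity.** We claim that

$$
\min\{x_{1i},x_{2i}\}=O(\delta)\qquad\text{for all }i. \tag{3.14}
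$$

This is already known for branch pairs. Suppose that a corner pair has $t=\min\{x_{1i},x_{2i}\}$ with $t/\delta\to\infty$. By (3.10), along a subsequence there are fixed $r,r'\in R$ with

$$
r_{1i}>0,\qquad r'_{2i}>0,\qquad \alpha_r,\alpha_{r'}\ge t/C.
$$

Both are heavy, and both belong to $T$ by (3.13). Put $u=r-r'$. Since $q(r)=q(r')=0$, relation (3.1) gives

$$
q(u)\le-r_{1i}r'_{2i}<0.
$$

We now bound the other terms of (3.3). The first is $O(\tau)=o(\pi)$. Since $Au=0$, the second is $O(\|d\|^2/\mu)=O(1)$. By (3.11), the last is $O(\mu+\mu/t^2)$, which is $o(\pi)$ because $\mu/\delta^2\le\pi$. Thus $u^T\nabla^2\Phi(w)u\to-\infty$, contradicting (2.3). This proves (3.14).

**Strong Stationarity.** Passing to a subsequence and exchanging the members of some pairs, we may assume that $x_{1i}\le x_{2i}$ for all $i$. Then $\sigma_{2i}\ge-\pi x_{1i}\ge-C\pi\delta$, so $\sigma_{2i}^*\ge0$. Using (3.8) and $\sigma^{*T}w^*=0$, we obtain

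$$
f(w)-f(w^*)=g^Td+O(\mu)=\sigma^{*T}w+O(\mu)\ge\sum_i\sigma_{1i}^*x_{1i}-C\mu.
$$

By (3.4), $\pi q(w)\ge-\sum_i\sigma_{1i}x_{1i}$. Adding the two inequalities and using (3.14) gives

$$
f(w)+\pi q(w)-f(w^*)\ge\sum_i(\sigma_{1i}^*-\sigma_{1i})x_{1i}-C\mu\ge-o(\delta).
$$

The right side of (3.5) is $f(w^*)+O(\mu|\log\mu|)=f(w^*)+o(\delta)$. Hence $\tau\|d\|^2=o(\delta)$. Multiplication by $\pi^2/\tau$ gives

$$
(\pi\|d\|)^2=o(1)\,\big(\pi\|d\|+\mu^{1/10}\big),
$$

so $\pi\|d\|\to0$. Every corner pair has $\sigma_{1i},\sigma_{2i}\ge-\pi\|d\|$, and therefore $\sigma_{1i}^*,\sigma_{2i}^*\ge0$. Thus $w^*$ is strongly stationary, a contradiction. □

The negative curvature of $q$ is exploited under MPCC-LICQ in [4, 12], along directions tangent to the constraints at the iterate. Our direction $r-r'$ is tangent only at $w^*$. The proximal term makes the resulting error in (3.3) bounded, which is why no rank condition is needed. The last part of the proof then derives property (1.2) for rejected trial points.

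**Theorem 3.7** *Suppose that Algorithm II performs only finitely many forced iterations. Then every limit point of $\{w^k\}$ is feasible and M-stationary. Every limit point satisfying (G), in particular every one satisfying the Guignard constraint qualification, is strongly stationary.*

**Proof.** After the last forced iteration, $b^k$ has a constant value $b$, and (2.4) gives

$$
f(w^{k+1})+2\eta_{m^{k+1}}\le f(w^k)+2\eta_{m^k}-\eta_{\ell^k}.
$$

Since $f$ is bounded below, $\ell^k\to\infty$, and so $m^k\to\infty$. The inequality $a_{m^k}(w^k)\le1$ then shows that every limit point is feasible.

Suppose that a limit point $w^*$ violates one of the stationarity assertions. Fix $\ell\ge b$ large enough for Lemma 3.6. For infinitely many $k$ we have $\|w^k-w^*\|\le\mu_\ell^3$ and $\ell^k>\ell$. At these iterations, both trial points of level $\ell$ were computed and rejected. By (3.7), however, one of them satisfies (2.4). □

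### 3.2 Finiteness of the Forced Iterations

The hypothesis of Theorem 3.7 corresponds to the assumption in [17] that the stopping tests can always be met. We now derive it from a constraint qualification.

**Lemma 3.8** *Let $w^*$ be feasible and C-quasinormal, and let $Y\subset W$ be bounded. There are a neighborhood $U$ of $w^*$ and an integer $m_0$ with the following property. If $m\ge m_0$ and $w\in U$ is a soft trial point of level $m+1$ with center $y\in Y$, then*

$$
a_{m+1}(w)\le\tfrac14\big(1+a_m(y)\big).
$$

*If also $a_m(y)\le1$, then $w$ satisfies (2.4) with $\ell=m+1$.*

**Proof.** For some bounded neighborhood $U$, some $C$ and all large $m$, such points satisfy $v_{m+1}(w)\le C\beta^2\mu_{m+1}^{3/5}$. Otherwise a sequence of them would contradict Lemma 3.5(b).

Here $D=v_{m+1}(y)=a_m(y)\eta_m$, and $\tau_{m+1}\eta_m\le\sqrt{10}$. Thus (3.6) gives $\beta^2\le C(1+a_m(y))$, and

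$$
a_{m+1}(w)\le C\mu_{m+1}^{1/20}\big(1+a_m(y)\big).
$$

This proves the first assertion for large $m$. If $a_m(y)\le1$, then (3.5) gives $f(w)\le f(y)+\eta_m+o(\eta_m)$, uniformly in $y$. Since $3\eta_{m+1}<0.9\,\eta_m$, the second assertion follows. □

**Theorem 3.9** *Suppose that the iterates of Algorithm II are bounded.*

1. *If all limit points are feasible and C-quasinormal, then only finitely many iterations are forced. Hence all limit points are M-stationary, and those satisfying (G) are strongly stationary.*
2. *Any infeasible limit point $\bar w$ is a KKT point of $\min\{\|h(w)\|^2:w\in W\}$. If $h(\bar w)=0$, it is also a Fritz John point of $\min\{q(w):h(w)=0,\ w\in W\}$.*

**Proof.** In view of Theorem 3.7, we may suppose that infinitely many iterations are forced. Then $m^k\ge b^k\to\infty$.

For Part 1, let $Y$ be the set of iterates, and cover the compact set of limit points by finitely many neighborhoods from Lemma 3.8. The lemma then applies to every sufficiently late forced iteration. Put $a^k=a_{m^k}(w^k)$. A successful iteration gives $a^{k+1}\le1$, and a late forced iteration gives $a^{k+1}\le(1+a^k)/4$. In both cases $a^{k+1}\le\max\{1,a^k/2\}$, so $a^k\le1$ for all large $k$. By Lemma 3.8, the point taken in a sufficiently late forced iteration is then acceptable. This is a contradiction.

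For Part 2, the iterates produced by successful iterations accumulate only at feasible points. Thus $\bar w$ is a limit of soft trial points with $\mu\to0$ and bounded centers. Let $\nu_j=\mu/w_j$ for $j\in P$ and $\nu_j=0$ otherwise. The quantities $\mu\pi$, $\mu\tau$ and $\tau/\pi$ all tend to zero. Multiplying $\nabla\Phi(w)$ by $\mu$ and by $1/\pi$, respectively, gives

$$
\nabla h(w)^Th(w)-\mu\nu\to0,\qquad \nabla q(w)-\nabla h(w)^T\frac{\lambda}{\pi}-\frac{\nu}{\pi}\to0.
$$

We have $\nu\ge0$ and $\nu_jw_j\to0$. The first relation therefore yields the KKT conditions. The second yields the Fritz John conditions after $(1,\lambda/\pi,\nu/\pi)$ is normalized. □

### 3.3 Assumptions at a Single Limit Point

Theorem 3.9 places a condition on all limit points, because forced iterations near one point raise $b^k$ everywhere. The constraint qualifications in [7, 17] concern one limit point only. We can obtain a statement of that form by storing earlier trial points.

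The *continuation* of a point $z_\ell$ of level $\ell$ is a sequence $z_\ell,z_{\ell+1},\dots$ in which $z_{m+1}$ is a soft trial point of level $m+1$ with center $z_m$. Figure 2 gives the resulting method. Iteration $k$ solves $O(k^2)$ subproblems and reaches the barrier parameter $10^{-k-1}$.

> **Algorithm III: Proximal Interior-Penalty Method with Memory**
>
> **Initialization:** Let $\mathcal S^1$ consist of one point of $W$, which is assigned level 1.
>
> **for** $k=1,2,\dots$
>
> 1. Let $w^k$ minimize $f+v_k$ over the finite set $\mathcal S^k$.
> 2. For $\ell=1,\dots,k$, compute a soft and a stiff trial point of level $\ell$ with center $w^k$.
> 3. Continue these points, and the members of $\mathcal S^k$, up to level $k+1$. Let $\mathcal S^{k+1}$ be the set of resulting points.

Figure 2: A variant without acceptance tests.

**Theorem 3.10** *Let $w^*$ be a feasible, C-quasinormal limit point of the sequence $\{w^k\}$ generated by Algorithm III. Then $w^*$ is M-stationary. If (G) holds at $w^*$, in particular if the Guignard constraint qualification holds there, then $w^*$ is strongly stationary.*

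**Proof.** Suppose that one of the assertions fails, so that Lemma 3.6 applies. Let $Y$ be the intersection of $W$ with the unit ball around $w^*$. Take $U$ and $m_0$ from Lemma 3.8, with $U$ inside that ball. By (3.5) and the lower bound on $f$, there is $C_2$ such that a trial point of level $m$, with center in $Y$ and $D\le1$, lies within $C_2\mu_m^{1/4}$ of its center.

Fix $\ell\ge m_0$ large enough for Lemma 3.6 and for the following two properties.

- Every center with $\|y-w^*\|\le\mu_\ell^3$ has $D\le1$ at level $\ell$, and $f(y)<f(w^*)+\eta_\ell$.
- The closed ball around $w^*$ of radius $\mu_\ell^3+C_2\sum_{m\ge\ell}\mu_m^{1/4}$ lies in $U$.

Choose $k\ge\ell$ with $\|w^k-w^*\|\le\mu_\ell^3$. At this iteration, Step 2 produces a point $z_\ell$ satisfying (3.7) with $y=w^k$. We claim that its continuation satisfies

$$
z_m\in U,\qquad a_m(z_m)\le1,\qquad f(z_m)+2\eta_m\le f(w^k)-\eta_\ell\qquad(m\ge\ell).
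$$

This holds for $m=\ell$. If it holds up to $m$, then every step up to $z_{m+1}$ has $D\le1$. Summing the step lengths shows that $z_{m+1}\in U$, and Lemma 3.8 gives the other two inequalities. The claim follows by induction.

For every $m>k$, the point $z_m$ belongs to $\mathcal S^m$. Hence

$$
f(w^m)\le f(z_m)+v_m(z_m)\le f(z_m)+\eta_m\le f(w^k)-\eta_\ell<f(w^*).
$$

The bound $f(w^k)-\eta_\ell$ does not depend on $m$, so $w^*$ cannot be a limit point. □

**Corollary 3.11** *Every feasible limit point of Algorithm III at which MPCC-LICQ holds is strongly stationary.* □

### 3.4 Relationship to the Algorithm Classic

Example 1 shows that Classic can fail under MPCC-MFCQ and Guignard's condition. Under MPCC-LICQ, a curvature test suffices to remove (1.2). The next result is a barrier counterpart of the finite complementarity result in [4]. It covers the choice $\epsilon_{comp}=\mu^{0.4}$ made in [17].

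Let $\mathcal L$ be the objective of (2.1) minus $\lambda^Th(w)$. The inner solver of Classic returns $w\in W^\circ$ and $\lambda$, with $\lambda_{\mathcal I}>0$, such that $\nabla_x\mathcal L$, $h(w)$ and $(s_i\lambda_i-\mu)_{i\in\mathcal I}$ have norm at most $\epsilon_{pen}$.

**Proposition 3.12** *Let Classic perform infinitely many outer iterations, with $\mu^k,\epsilon_{pen}^k,\epsilon_{comp}^k\to0$ and $\epsilon_{comp}^k\ge\kappa\sqrt{\mu^k}$ for some $\kappa>0$. Suppose that the points $w$ returned by the inner solver, accepted or not, are bounded, and that for a fixed $M$ they satisfy*

$$
u^T\nabla_{ww}^2\mathcal L\,u\ge-M\|u\|^2\qquad\text{whenever }\nabla h(w)u=0.
$$

*If all their limit points are feasible and satisfy MPCC-LICQ, then $\pi$ is increased finitely often, and every limit point of the accepted iterates is strongly stationary.*

**Proof.** Suppose that $\pi\to\infty$. Then there are rejected points $w\to w^*$, with $\mu\to0$, and a fixed pair $i$ with $x_{1i},x_{2i}>\kappa\sqrt\mu$. Define the multipliers $\sigma_1,\sigma_2$ of the pairs by (3.4).

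The vector $(\lambda,\sigma_1,\sigma_2)$ is bounded. Otherwise, a normalized limit of it would vanish on the inactive constraints, by (3.4) and $s_j\lambda_j\to0$. That limit would give a linear dependence among the active gradients.

It follows that $\pi x_{2i}=\mu/x_{1i}-\sigma_{1i}$ is bounded, and likewise $\pi x_{1i}$. Thus $i$ is a corner pair. By MPCC-LICQ, there are bounded vectors $u$ with $\nabla h(w)u=0$, $u_{1i}=1$, $u_{2i}=-1$, and $u_j=0$ for the other $j\in Z$. They satisfy $q(u)=-1$, so

$$
u^T\nabla_{ww}^2\mathcal L\,u\le C+2/\kappa^2-2\pi\to-\infty,
$$

a contradiction. Hence $\pi$ is bounded and (1.2) holds. Strong stationarity follows from [17, Theorem 3.4], as stated in Section 1. □

## 4 Conclusions

For twice continuously differentiable data and an objective bounded below, an interior-penalty method can be organized so that every feasible limit point satisfying C-quasinormality and Guignard's condition is strongly stationary. This needs only approximate second-order points of smooth functions. The proximal term and the coupling of $\pi$ to $\mu$ expose negative curvature without a rank condition. Retrying low levels replaces the assumption on the growth of the penalty parameter.

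The results are theoretical. We have not tested the algorithms numerically or proved a rate of convergence, and the exponents were chosen to keep the estimates simple. We also leave open whether the local guarantee of Theorem 3.10 can be obtained by a method that stores only one iterate.
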